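# What Remains of the PŁ Condition under Small Weight Decay: Tight High-Accuracy Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The progress of AdamW can be measured on a regularized loss, which adds a diagonal quadratic term to the training loss. The Polyak–Łojasiewicz (PŁ) guarantee of Zhou et al. assumes that this regularized loss is PŁ, although the usual evidence for the condition concerns the training loss. We study what is possible when only the training loss is assumed to be $L$-smooth and $\mu$-PŁ, for any $\kappa=L/\mu>1$. Let $\Delta$ bound the loss at the origin, let $\sigma^2$ bound the gradient variance, and let the weight decay satisfy $\nu\le(1-1/\kappa)^2\mu/60$. For $\epsilon$ below an explicit threshold, the dimension-free complexity of finding an $\epsilon$-stationary point of the regularized loss is
$$\Theta\Big(\frac{(\kappa-1)\nu\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$
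This is the general nonconvex complexity with $L$ replaced by $(\kappa-1)\nu$. The lower bound covers all randomized first-order methods, even those that choose their own diagonal regularizer within a constant factor of $\nu$. We also show that a regularized optimality gap of order $(1-1/\kappa)\nu\Delta/\mu$ is reached with a number of exact gradients logarithmic in $1/\nu$, while a constant factor less needs exponentially many in the dimension. Both obstructions apply to AdamW started at the origin with any deterministic schedule.

## 1 Introduction

The PŁ condition is a standard explanation for fast training of nonconvex models. It gives gradient descent a linear rate (Karimi et al., 2016), and it holds on large regions for sufficiently wide networks (Liu et al., 2022). Such networks are usually trained with weight decay, often through AdamW (Loshchilov & Hutter, 2019).

Zhou et al. (2024) analyze AdamW through a dynamically regularized loss $F_k$, which is the training loss $F$ plus a quadratic weighted by the second-moment estimate. We follow the conference submission of their paper, in which the decay parameter is constant. Its Theorem 1 states an $\mathcal O(\epsilon^{-4})$ complexity for making $\nabla F_k$ small. Its Theorem 3 states a polynomial complexity for making $F_k(x_k)-F_k(x_*)$ small, where $x_*$ minimizes $F$.

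The latter theorem is motivated by the PŁ property of $F$, but it assumes that property for every $F_k$. Adding a convex quadratic preserves convexity, but it need not preserve the PŁ condition. Two questions follow. Can the PŁ condition on $F$ alone improve the $\epsilon^{-4}$ rate? Can it replace the hypothesis on $F_k$?

**Contributions:** We answer both questions negatively and quantify the benefit that remains. Below, $\nu$ is the effective weight decay, assumed small relative to $\mu$, and $R=\sqrt{2\Delta/\mu}$.

First, we prove matching bounds for stationarity under a bounded-variance oracle. At high accuracy, the PŁ condition multiplies the general nonconvex complexity by $\Theta((\kappa-1)\nu/L)$ and leaves the exponent of $\epsilon$ unchanged. This holds even for $\kappa$ arbitrarily close to one.

Second, the complexity has an abrupt transition near $\epsilon=\nu R$. Fix $L>\mu$, use exact gradients, and let $\nu\to0$. Accuracy $6\nu R$ costs $\mathcal O(\log(1/\nu))$ queries. An accuracy smaller by a factor of order $\sqrt{\log(1/\nu)}$ costs $\Omega(\nu^{-1}\log(1/\nu))$ queries in the worst case, for every algorithm.

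Finally, we determine, up to a universal constant, the smallest regularized optimality gap that can be guaranteed with a dimension-free number of queries.

## 2 Related Work

**Weight Decay Analysis.** Xie & Li (2024) characterize the limits of full-batch AdamW. Li et al. (2025) prove a rate for the unregularized gradient when the decay is small relative to the horizon.

Two works are closest to our setting. Jacot et al. (2024) derive a shifted PŁ inequality for an $\ell_2$-regularized PŁ loss, and show that gradient descent reaches regularized loss $\mathcal O(\nu)$ in logarithmic time. Boursier et al. (2025) show that gradient flow on a $C^3$, locally PŁ loss then drifts along the solution manifold on the time scale $1/\nu$. Both concern particular dynamics. We show that, over globally PŁ losses with Lipschitz gradients, no first-order method avoids either the $\mathcal O(\nu)$ barrier or the slow second phase.

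The instability of the PŁ condition under perturbations is also known in bilevel optimization, where the condition is sometimes imposed on the penalized objective (Chen et al., 2024). Masiha et al. (2025) study the cost of selecting among the minimizers of a locally PŁ function.

**Lower Bound Analysis.** For general smooth losses, the optimal complexity is $\Theta(L\Delta\epsilon^{-2}(1+\sigma^2\epsilon^{-2}))$ (Carmon et al., 2020; Arjevani et al., 2023). Lower bounds are also known for minimizing PŁ functions (Yue et al., 2023; Masiha et al., 2026) and for nonconvex–PŁ minimax problems (Pan & Li, 2026). To our knowledge, these do not give a tight bound for a PŁ loss with weight decay.

We borrow chains of hidden directions from Carmon et al. (2020), Bernoulli masking from Arjevani et al. (2023), and smoothing by infimal convolution from Guzmán & Nemirovski (2015). Hiding a minimizer is a classical device (Nemirovski & Yudin, 1983), as is the PŁ path-length argument in our upper bound (see Gupta et al., 2021). The new ingredient is a globally PŁ chain of optimal length, together with the proof that regularization creates no easily found stationary point on it.

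## 3 Notation and Preliminaries

**AdamW & Its Regularized Loss.** Given minibatch gradients $g_k$, AdamW sets $m_0=g_0$, $n_0=g_0^2$, and updates coordinatewise:
$$m_k=(1-\beta_{1k})m_{k-1}+\beta_{1k}g_k,\quad n_k=(1-\beta_{2k})n_{k-1}+\beta_{2k}g_k^2,\quad x_{k+1}=x_k-\eta_k\Big(\frac{m_k}{v_k}+\lambda x_k\Big).\tag{1}$$
Here $v_k=\sqrt{n_k+\delta}$, $\delta>0$, and $\beta_{1k},\beta_{2k}\in[0,1]$. For a diagonal matrix $D$, write
$$F_D(x)=F(x)+\tfrac12\langle x,Dx\rangle .$$
The loss $F_k$ of Zhou et al. is $F_D$ with $D=\lambda\,\mathrm{diag}(v_k)$. We write $F_\nu$ when $D=\nu I$.

For $\nu>0$ and $\chi\ge1$, let $\mathcal D(\nu,\chi)$ be the set of diagonal matrices with entries in $[\nu,\chi\nu]$. If $\|g_k\|_\infty\le c_\infty$ throughout a run, the regularizers of AdamW lie in this set with $\nu=\lambda\sqrt\delta$ and $\chi=\sqrt{1+c_\infty^2/\delta}$. Unmarked norms are Euclidean.

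**Analysis Assumptions.**

**Assumption 1** (Smoothness). *The gradient of $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, $\min F=0$, and $F(0)\le\Delta$.*

**Assumption 2** (PŁ training loss). *For all $x$, $2\mu F(x)\le\|\nabla F(x)\|^2$.*

**Assumption 3** (Oracle). *A query at $x$ returns $g(x,\xi)$ for a fresh sample $\xi$, with $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.*

An *instance* is a loss and an oracle satisfying these assumptions. Throughout,
$$\kappa=L/\mu>1,\qquad\theta=1-1/\kappa,\qquad R=\sqrt{2\Delta/\mu}.$$
Algorithms may be randomized, may know all parameters, and may query anywhere. The output counts as the last query. The lower bounds hold even if each query also returns the exact value $F(x)$.

Zhou et al. additionally require each sample loss to be smooth. Our noiseless instances meet that requirement. Our noisy oracle is only claimed to satisfy Assumption 3.

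## 4 Stationarity Analysis

We first give a lower bound for all algorithms, and then a method that attains it.

### 4.1 Results on Arbitrary Algorithms

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Suppose that $\chi\nu\le\mu/60$ and*
$$0<\epsilon\le\epsilon_0:=\frac{\nu R}{2100\sqrt\chi}\min\Big\{1,\sqrt{\frac{\kappa-1}{\ln(\mu/\nu)}}\Big\}.$$
*In a sufficiently large dimension, for every algorithm making*
$$N\le c\,\frac{(\kappa-1)\nu\Delta}{\chi^2\epsilon^2}\Big(1+\frac{\sigma^2}{\chi\epsilon^2}\Big)\tag{2}$$
*queries, there is an instance on which, with probability at least $1/2$, every query $x$ satisfies*
$$\|\nabla F_D(x)\|>\epsilon\qquad\text{for all }D\in\mathcal D(\nu,\chi).$$

The proof is in Appendix D.1. The conclusion holds for all $D$ simultaneously, so the algorithm may choose its regularizer after seeing the gradients, as AdamW does.

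The hard loss penalizes the largest violation among $T$ constraints. Each constraint can be met either by increasing one known coordinate or by moving along hidden directions. The first option is always available, which yields the PŁ condition. Weight decay opposes that option, so stationarity requires discovering the hidden directions one at a time.

### 4.2 Results on Two-Stage SGD

The matching method runs minibatch SGD on $F$ and then on $F_\nu$. Appendix B gives its parameters.

**Theorem 2.** *Under Assumptions 1–3, minibatch SGD finds $x$ with $\mathbb E\|\nabla F_\nu(x)\|^2\le\epsilon^2$ at the following costs.*

*1) If $\nu\le\mu/60$ and $\epsilon\ge6\nu R$, the first stage alone uses $\mathcal O\big(\kappa\ln(\mu/\nu)\,(1+\sigma^2/\epsilon^2)\big)$ queries.*

*2) If $\nu\le\theta^2\mu/60$ and $\epsilon\le\sqrt\theta\,\nu R$, the two stages use $\mathcal O\big((\kappa-1)\nu\Delta\epsilon^{-2}(1+\sigma^2/\epsilon^2)\big)$ queries.*

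The proof is in Appendix D.2. To compare the theorems, apply Theorem 1 with $2\epsilon$ and note that $\epsilon_0\le\sqrt\theta\,\nu R$. For bounded $\chi$, $\chi\nu\le\theta^2\mu/60$ and $\epsilon\le\epsilon_0/2$, the dimension-free minimax cost of achieving $\mathbb E\|\nabla F_D(x)\|^2\le\epsilon^2$ is therefore
$$\Theta\Big(\frac{(\kappa-1)\nu\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$

The transition is sharpest when $\kappa\ge1+\ln(\mu/\nu)$. With $\sigma=0$ and $\chi=1$, a constant-factor reduction of $\epsilon$ then raises the cost from $\mathcal O(\kappa\ln(\mu/\nu))$ to $\Omega(\kappa\mu/\nu)$.

## 5 Optimality Gap Analysis

### 5.1 Optimality Gap Results

Stationarity remains attainable at a dimension-free cost. An arbitrarily small optimality gap does not.

**Theorem 3.** *1) Under Assumptions 1–3, if $\nu\le\theta^2\mu/60$, the first stage of SGD finds $x$ with*
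$$\mathbb EF_\nu(x)-\min F_\nu\le20\,\theta\nu\Delta/\mu$$
*using $\mathcal O\big(\frac\kappa\theta\ln\frac\mu\nu\,(1+\frac{\sigma^2}{\nu^2R^2})\big)$ queries.*

*2) Let $\nu\le\theta\mu/16$ and let $d$ be even. For every algorithm making at most $\frac12e^{\theta^2d/4096}$ queries, there are a noiseless instance and a minimizer $x_*$ of $F$ such that, with probability at least $1/2$, every query $x$ satisfies*
$$F_D(x)-F_D(x_*)\ge\frac{\theta\nu\Delta}{16\mu}\qquad\text{for all }D\in\mathcal D(\nu,1+\theta/16).$$

The proof is in Appendix E.1. The first stage never applies weight decay. Thus, in the worst case, no dimension-free method improves on its regularized optimality gap by more than a universal factor.

### 5.2 Comparison with the Guarantees for AdamW

For AdamW, the instances can also respect any prescribed $\ell_\infty$ bound on the gradients encountered.

**Corollary 4.** *Fix $c_\infty,\lambda,\delta>0$ and put $\nu=\lambda\sqrt\delta$. Run (1) from $x_0=0$ with any deterministic schedule of learning rates, moment parameters and batch sizes.*

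*1) Under the hypotheses of Theorem 1 with $\chi=2$, there is an instance on which, with probability at least $1/2$, $\|\nabla F_k(x_k)\|>\epsilon$ at every iteration completed within the budget (2).*

*2) If $\nu\le\theta\mu/16$, then for every finite horizon there are a noiseless instance and a minimizer $x_*$ of $F$ with $F_k(x_k)-F_k(x_*)\ge\theta\nu\Delta/(16\mu)$ throughout.*

*In both cases, $\|g_k\|_\infty\le c_\infty$ at all these iterations.*

The proof is in Appendix E.2. By part 1, a PŁ training loss cannot improve the exponent in the $\epsilon^{-4}$ rate under Assumption 3. By part 2, the hypothesis on $F_k$ in Theorem 3 of Zhou et al. cannot be replaced by the same hypothesis on $F$, for any $\kappa>1$. This does not contradict their theorem under its stated hypothesis.

## 6 Conclusion

For small weight decay and high accuracy, a PŁ training loss replaces $L$ by $(\kappa-1)\nu$ in the nonconvex complexity. It permits dimension-free minimization of the regularized loss only to a gap of order $\theta\nu\Delta/\mu$.

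Our upper bounds use SGD, and we do not claim that AdamW attains them. The exact complexity for $\epsilon$ between $\epsilon_0$ and $6\nu R$ remains open, as do the effects of Lipschitz Hessians and of smooth noisy sample losses.

## A Appendix

Appendix B defines the hard losses and the two-stage method. Appendix C states four lemmas. Appendices D and E derive the results of Sections 4 and 5 from them, and Appendix F proves the lemmas.

## B Details of the Hard Losses and the Two-Stage Method

**A template.** Split $\mathbb R^d$ into blocks $0,\dots,T$ of $M$ coordinates each, and let $x^{(j)}$ be the projection of $x$ onto block $j$. Let $u_j$ be a unit vector supported on block $j$, with $u_0$ constant on its block. For a point $z$, write $w_j=\langle u_j,z\rangle$. Set
$$\alpha=\frac L{\kappa-1},\qquad\omega=\frac{\sqrt{\kappa-1}}2,\qquad\text{so that}\qquad\frac1\alpha+\frac1L=\frac1\mu,\quad\alpha\omega^2=\frac L4.$$

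Let $a,\rho\ge0$. Let $q_1,\dots,q_T$ be nonnegative functions, independent of block $0$, with $2$-Lipschitz gradients and convex square roots. Let $\mathcal C\ni0$ be a closed convex set that places no restriction on block $0$. As functions of $z$, define
$$s_t=R-w_0-ta,\qquad Q_t=\rho^2+\omega^2q_t,\qquad\phi_t=\begin{cases}s_t-Q_t/s_t,&s_t>\sqrt{Q_t},\\0,&\text{otherwise.}\end{cases}$$
Then $s_t-\sqrt{Q_t}\le\phi_t\le(s_t)_+$. The loss is
$$F(x)=\min_{z\in\mathcal C}\Big\{\frac\alpha2\max_t\phi_t(z)^2+\frac L2\|x-z\|^2\Big\}.\tag{3}$$

**The chain loss.** For Theorem 1, put $h_j=(w_j-r)_+$ and choose
$$q_t=(w_t+2r)^2+\sum_{j>t}h_j^2,\qquad\mathcal C=\{z:\ w_j\ge-r,\ \|z^{(j)}\|\le B\ \text{ for }1\le j\le T\}.$$
The parameters are
$$\bar\epsilon=\sqrt{2\chi}\,\epsilon,\quad r=\frac{30\bar\epsilon}L,\quad\rho=\frac{\nu R}{16\alpha},\quad a=\frac{40\omega^2r^2}\rho,\quad\Lambda=\frac\mu{20\chi\nu},\quad T=\Big\lfloor\frac{\Lambda\rho}a\Big\rfloor,$$
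$$W=3r+R/\omega,\qquad B=4LW/\nu,\qquad\gamma=r/(4B).$$
Since $\omega r/\rho=240\bar\epsilon/(\sqrt{\kappa-1}\,\nu R)$, the hypotheses of Theorem 1 give
$$\Lambda\ge3,\qquad\bar\epsilon\le\frac{\nu R}{16},\qquad\frac{\omega r}\rho\le\frac1{6\sqrt{\ln2\Lambda}}\le\frac16,\qquad T\ge\frac{\Lambda\rho}{2a}\ge\frac{(\kappa-1)\nu\Delta}{10^8\chi^2\epsilon^2}.\tag{4}$$
We call block $j\ge1$ *hidden at $x$* if $|\langle u_j,x\rangle|\le\gamma\|x^{(j)}\|$.

**Two-stage SGD.** Given $\vartheta\in(0,1]$ and $\varsigma>0$, use batches of size $\max\{1,\lceil\sigma^2/\varsigma^2\rceil\}$, so that the minibatch variance is at most $\varsigma^2$. The first stage starts at $0$ and runs SGD on $F$ with step $\eta=\vartheta/L$. Its nominal length is
$$K=\big\lceil2\ln(\mu/\nu)/(\eta\mu)\big\rceil.$$
The second stage starts at $x_K$ and runs SGD on $F_\nu$ with step $1/(2L)$.

## C Auxiliary Lemmas

**Lemma 5.** *Every loss (3) satisfies Assumptions 1 and 2. The objective in (3) is strongly convex, and its minimizer $z$ satisfies $\nabla F(x)=L(x-z)$.*

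*For the chain loss, evaluate $w_j,h_j,s_t,q_t,\phi_t$ at this $z$ and put $\phi=\max_t\phi_t$. Then*
$$\nabla F(x)=-\sum_{j=0}^TG_ju_j+L\sum_{j=1}^T\tau_jz^{(j)},\qquad\alpha\phi\le G_0\le2\alpha\phi,\tag{5}$$
$$G_j=\frac L2\big[\psi_j(w_j+2r)+S_{j-1}h_j\big]+\iota_j\ge0\quad(j\ge1),\qquad S_j=\sum_{t\le j}\psi_t\le1.\tag{6}$$
*The numbers $\tau_j,\iota_j,\psi_j$ are nonnegative and have these properties:*

- *$\tau_j>0$ only if $\|z^{(j)}\|=B$, and $\iota_j>0$ only if $w_j=-r$.*
- *$\psi_t>0$ only if $\phi_t=\phi>0$, and $\sum_t\psi_ts_t=\phi$.*

The construction is invariant under rotating $x^{(j)}$ and $u_j$ together. Hence $F(x)$ depends only on $x^{(0)}$ and the numbers $\langle u_j,x\rangle,\|x^{(j)}\|$. We choose the coefficients in (5) as measurable functions of the same quantities.

**Lemma 6.** *For the chain loss, suppose blocks $k,\dots,T$ are hidden at $x$. Then $G_j=0$ for $j>k$, $G_k\le3Lr$, and $q_k\le36r^2$.*

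**Lemma 7.** *Under the hypotheses of Theorem 1, if block $T$ is hidden at $x$, then the chain loss satisfies $\|\nabla F_D(x)\|>\epsilon$ for all $D\in\mathcal D(\nu,\chi)$.*

**Lemma 8.** *Let Assumptions 1–3 hold, let $\nu\le\vartheta^2\mu/60$, and put $R_0=\sqrt{2F(0)/\mu}\le R$. Then $K\le L/(2\nu)$. The first stage, continued for $2K$ steps, satisfies*
$$\mathbb EF(x_K)\le\frac{\nu^2R^2+\varsigma^2}{2\mu},\qquad\frac1K\sum_{k=K}^{2K-1}\mathbb E\|\nabla F(x_k)\|^2\le\nu^2R^2+2\varsigma^2,$$
$$\big(\mathbb E\|x_k\|^2\big)^{1/2}\le(1+\vartheta)(R_0+\vartheta\varsigma/\nu)\qquad(k\le2K).$$

## D Proofs of Results in Sec. 4

### D.1 Proof of Theorem 1

Use the chain loss, drawing $u_1,\dots,u_T$ independently and uniformly from the unit spheres of their blocks.

**Step 1. The oracle.** Equation (5) and $\nabla F(x)=L(x-z)$ give
$$(1+\tau_j)z^{(j)}=x^{(j)}+G_ju_j/L\qquad(j\ge1).\tag{7}$$
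Let $k(x)\in\{1,\dots,T+1\}$ be the least $k$ such that all blocks $j\ge k$ are hidden at $x$. Let $\xi$ be Bernoulli with mean $p$, where
$$\frac1p=1+\frac{\sigma^2}{9L^2r^2}=1+\frac{\sigma^2}{16200\chi\epsilon^2}.$$
Put $\widetilde G_j=G_j\xi/p$ for $j=k(x)$ and $\widetilde G_j=G_j$ otherwise. Define
$$g(x,\xi)=-G_0u_0+\sum_{j=1}^T\frac{L\tau_jx^{(j)}-\widetilde G_ju_j}{1+\tau_j}.\tag{8}$$
By (7), this is unbiased. By Lemma 6, its variance is at most $(1/p-1)9L^2r^2=\sigma^2$. By (4), a sufficiently small universal $c$ in (2) ensures $N\le T/(4p)$.

**Step 2. A simulated run.** Fix the algorithm's coins and the bits $\xi_1,\dots,\xi_N$, and put $k_i=1+\sum_{l<i}\xi_l$. In a simulated run, answer the $i$-th query $x_i$ with $F(x_i)$ and the vector (8), after deleting its terms $\widetilde G_ju_j$ for $j\ge k_{i+1}$.

Fix $j$ and condition on the other directions. While $k_i\le j$, the simulated query $x_i$ depends on $u_j$ only through the earlier inner products $\langle u_j,x_l\rangle$. Given these, the component of $u_j$ orthogonal to the earlier vectors $x_l^{(j)}$ is rotationally invariant in a space of dimension at least $M-N$. Each new Gram–Schmidt vector therefore has expected squared inner product at most $1/(M-N)$ with $u_j$.

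Consequently, the projection of $u_j$ onto $\mathrm{span}\{x_i^{(j)}:k_i\le j\}$ has expected squared norm at most $N/(M-N)$. If its norm is at most $\gamma$, block $j$ is hidden at all these queries. Choose $M\ge N+4TN/\gamma^2$. By Markov's inequality and a union bound, with probability at least $3/4$, all blocks $j\ge k_i$ are hidden at $x_i$ for every $i$.

**Step 3. The real run.** On this event $k(x_i)\le k_i$, and Lemma 6 gives $G_j=0$ for $j>k(x_i)$. If $\xi_i=1$, then $k_{i+1}>k(x_i)$. If $\xi_i=0$, then the term with $j=k(x_i)$ vanishes too. In both cases all deleted terms are zero, so the simulated and real runs coincide.

Finally, $\Pr(\sum_i\xi_i\ge T)\le Np/T\le1/4$. Thus, with probability at least $1/2$, block $T$ is hidden at every real query, and Lemma 7 applies. Averaging over the directions gives a fixed instance. □

### D.2 Proof of Theorem 2

**Step 1. Low accuracy.** Take $\vartheta=1$ and $\varsigma=\epsilon/8$. Output a uniformly random first-stage iterate among $x_K,\dots,x_{2K-1}$. Lemma 8 and Minkowski's inequality give
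$$\big(\mathbb E\|\nabla F_\nu(x)\|^2\big)^{1/2}\le(\nu R+2\varsigma)+2(\nu R+\varsigma)\le\epsilon.$$
This proves part 1.

**Step 2. The gap after the first stage.** Take $\vartheta=\theta$ and any $\varsigma\le\nu R$. Lemma 8 gives
$$\mathbb E\|x_K\|^2\le(R_0+3\theta R)^2\le R_0^2+15\theta R^2,\qquad\mathbb EF(x_K)\le\theta\nu R^2.$$
Smoothness and $F\ge0$ imply $\|\nabla F\|^2\le2LF$, so $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. By Cauchy–Schwarz, every $x$ satisfies
$$\sqrt{F(0)}\le\sqrt{F(x)}+\sqrt{L/2}\,\|x\|\le\sqrt{(1+L/\nu)F_\nu(x)}.$$
Hence $\min F_\nu\ge\frac\nu2R_0^2\frac\mu{L+\nu}\ge\frac\nu2R_0^2(1-2\theta)$. Combining these bounds,
$$\mathbb EF_\nu(x_K)-\min F_\nu\le10\theta\nu R^2=20\theta\nu\Delta/\mu.\tag{9}$$

**Step 3. High accuracy.** Take $\varsigma=\epsilon/8$. Since $F_\nu$ is $2L$-smooth, each second-stage step decreases its expectation by at least $(\mathbb E\|\nabla F_\nu\|^2-\varsigma^2)/(4L)$. Run $K'=\lceil160(\kappa-1)\nu\Delta/\epsilon^2\rceil$ steps and output a uniformly random query of this stage. By (9),
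$$\mathbb E\|\nabla F_\nu(x)\|^2\le80(\kappa-1)\nu\Delta/K'+\varsigma^2\le\epsilon^2.$$
Since $\epsilon^2\le\theta\nu^2R^2$, we also have $K\le L/(2\nu)\le(\kappa-1)\nu\Delta/\epsilon^2$. This proves part 2. □

## E Proofs of Results in Sec. 5

### E.1 Proof of Theorem 3

Part 1 is (9) with $\varsigma=\nu R$.

For part 2, use (3) with $T=1$, $M=d/2$, $a=\rho=0$, and
$$q_1=(w_1-\gamma'R)_+^2,\qquad\gamma'=\theta/32,\qquad\mathcal C=\{z:\|z^{(1)}\|\le R\}.$$
Draw $u_1$ uniformly. Let $F^0$ be the loss obtained by replacing $q_1$ with zero. It does not depend on $u_1$, and $F^0(x)\ge\frac\mu2(R-\langle u_0,x\rangle)_+^2$.

**Step 1. The algorithm sees only $F^0$.** Suppose $\langle u_1,x\rangle\le\gamma'\|x^{(1)}\|$. Block $1$ of the minimizer defining $F^0(x)$ is the projection of $x^{(1)}$ onto the ball of radius $R$. Both $q_1$ and $\nabla q_1$ vanish there. That point therefore also satisfies the optimality condition of the strongly convex problem defining $F(x)$. So $F$ and $F^0$ have the same value and gradient at $x$.

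For fixed $x$, the supposition fails with probability at most $e^{-M\gamma'^2/2}=e^{-\theta^2d/4096}$, by the spherical cap bound (Ball, 1997, Lemma 2.2). Apply a union bound along the run on $F^0$. With probability at least $1/2$, the two runs coincide, and every query satisfies
$$F_D(x)\ge\min_y\Big\{\frac\mu2(R-y)_+^2+\frac\nu2y^2\Big\}=\frac{\nu\Delta}{\mu+\nu}\ge\frac{\nu\Delta}\mu\Big(1-\frac\theta{16}\Big).\tag{10}$$

**Step 2. A minimizer of smaller norm.** Let
$$x_*=\frac R{1+\omega^2}u_0+\Big(\gamma'R+\frac{\omega R}{1+\omega^2}\Big)u_1.$$
This point lies in $\mathcal C$ and has $s_1=\sqrt{Q_1}$, so $F(x_*)=0$. Moreover,
$$\|x_*\|^2\le R^2\Big(\frac4{\kappa+3}+2\gamma'\Big)\le R^2\Big(1-\frac{3\theta}{16}\Big).$$
For $D\in\mathcal D(\nu,1+\theta/16)$, this gives $F_D(x_*)\le(1-\theta/8)\nu\Delta/\mu$. Subtract this from (10), and fix $u_1$ by averaging. □

### E.2 Proof of Corollary 4

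Use the preceding instances, with every $u_j$ constant on its block. AdamW acts coordinatewise, so by induction its iterates and gradients are constant on each block. Hence $\|g_k\|_\infty\le\|g_k\|/\sqrt M$.

For a constant $C$ independent of $M$, every realization satisfies
$$\|g_k\|\le C+L\|x_k\|,\qquad\|x_{k+1}\|\le(1+\eta_k\lambda)\|x_k\|+\eta_k\delta^{-1/2}\max_{i\le k}\|g_i\|.$$
Over a finite horizon, $\|g_k\|$ is therefore bounded independently of $M$. For large $M$, we obtain both $\|g_k\|_\infty\le c_\infty$ and $\lambda\,\mathrm{diag}(v_k)\in\mathcal D(\nu,1+\theta/16)\subseteq\mathcal D(\nu,2)$.

A block of the iterate stays zero until it receives a nonzero gradient, and a zero block is hidden. For part 1, Lemma 6 and (8) thus show inductively that blocks $j\ge k_i$ are zero at the $i$-th oracle query. With probability at least $3/4$, block $T$ stays zero, and Lemma 7 applies.

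For part 2, block $1$ always stays zero. So (10) holds at every iterate, and Step 2 of Appendix E.1 applies. □

## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 5

**Step 1. Smoothness.** Each $\phi_t$ is continuous. Where it is positive,
$$\nabla\phi_t=-(1+Q_t/s_t^2)u_0-(\omega^2/s_t)\nabla q_t,\tag{11}$$
which is bounded because $\|\nabla q_t\|\le2\sqrt{q_t}$. Hence $\phi_t^2$ is continuously differentiable. Direct minimization shows that
$$\frac12\phi_t^2+Q_t=\inf_{s\ge s_t,\ s>0}\frac12\Big(s^2+\frac{Q_t^2}{s^2}\Big).$$
The function $(s,n)\mapsto s^2+(n^2/s)^2$ is convex for $s>0$ and nondecreasing in $n\ge0$. Partial minimization preserves both properties. Since $s_t$ is affine and $\sqrt{Q_t}$ is convex, the displayed function is convex in $z$.

Now $\alpha\omega^2=L/4$, and $\|z\|^2-q_t$ is convex. Thus $f=\frac\alpha2\max_t\phi_t^2$ becomes convex after adding $\frac L4\|z\|^2$. Let $H$ equal $f+\frac L2\|\cdot\|^2$ on $\mathcal C$ and $+\infty$ elsewhere. Then $H$ is $L/2$-strongly convex, and
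$$F(x)=\tfrac L2\|x\|^2-H^*(Lx),$$
where $H^*$ is the convex conjugate. The subtracted function is convex and $2L$-smooth, with gradient $Lz$. It follows that $F$ is $L$-smooth and $\nabla F(x)=L(x-z)$.

**Step 2. The gradient.** Optimality of $z$ gives probability weights $\pi_t$, supported on $\{t:\phi_t=\phi\}$, such that
$$\nabla F(x)-\sum_t\pi_t\nabla\big(\tfrac\alpha2\phi_t^2\big)(z)$$
lies in the normal cone of $\mathcal C$ at $z$. That cone has no component in block $0$. By (11), $G_0=-\langle u_0,\nabla F(x)\rangle$ therefore lies in $[\alpha\phi,2\alpha\phi]$.

For the chain loss, $0$ is strictly feasible, so the normal cone is generated by the vectors $-u_j$ and $z^{(j)}$ of the active constraints. Put $\psi_t=\pi_t\phi/s_t$ when $\pi_t\phi>0$, and $\psi_t=0$ otherwise. Then $\psi_t\le\pi_t$, and (11) gives (5) and (6).

**Step 3. The PŁ condition and the initial gap.** Since $\|\nabla F(x)\|\ge G_0\ge\alpha\phi$,
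$$F(x)=\frac\alpha2\phi^2+\frac{\|\nabla F(x)\|^2}{2L}\le\Big(\frac1{2\alpha}+\frac1{2L}\Big)\|\nabla F(x)\|^2=\frac{\|\nabla F(x)\|^2}{2\mu}.$$
Clearly $F\ge0$ and $F(Ru_0)=0$. Restricting $z$ to multiples of $u_0$ gives
$$F(0)\le\min_y\Big\{\frac\alpha2(R-y)_+^2+\frac L2y^2\Big\}=\frac\mu2R^2=\Delta.\qquad\square$$

### F.2 Proof of Lemma 6

Fix $j\ge k$. The component of $x^{(j)}$ orthogonal to $u_j$ has norm at least $\|x^{(j)}\|/2$, because the block is hidden. By (7), that norm is at most $(1+\tau_j)B$. Thus
$$|\langle u_j,x\rangle|\le2\gamma B(1+\tau_j)=(1+\tau_j)r/2.$$
Using (7) again gives $-r/2\le w_j\le r/2+G_j/L$. In particular, $\iota_j=0$. Since $w_j+2r\le h_j+3r$, equation (6) yields
$$h_j\le G_j/L\le\tfrac12(h_j+3r\psi_j).$$
Hence $h_j\le3r\psi_j$ and $G_j\le3Lr\psi_j$. It also follows that $\sqrt{q_k}\le3r+\sum_{j\ge k}h_j\le6r$.

Suppose $\psi_t>0$ for some $t>k$. Then $\phi_t=\phi>0$, $s_t>\rho$, and $s_k\ge s_t+a$. By the choice of $a$,
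$$s_k-\frac{Q_k}{s_k}\ge s_t+a-\frac{\rho^2}{s_t}-\frac{36\omega^2r^2}\rho>s_t-\frac{\rho^2}{s_t}\ge\phi.$$
This gives $\phi_k>\phi$, a contradiction. So $\psi_j=G_j=0$ for all $j>k$. □

### F.3 Proof of Lemma 7

Suppose that $\|\nabla F(x)+Dx\|\le\epsilon$.

**Step 1. Reduction to scalar inequalities.** Put $D'=(I+D/L)^{-1}D$, whose diagonal entries lie in $[\nu/2,\chi\nu]$. Since $x=z+\nabla F(x)/L$, the vector
$$e=\nabla F(x)+D'z=(I+D/L)^{-1}(\nabla F(x)+Dx)$$
has norm at most $\epsilon$.

Let $\nu_j=1/\langle u_j,D'^{-1}u_j\rangle\in[\nu/2,\chi\nu]$. Then $\|\nu_jD'^{-1}u_j\|^2\le2\nu_j/\nu\le2\chi$. Take the inner product of this vector with $e$ and use (5). Whenever $j=0$ or $\tau_j=0$, we obtain
$$|G_j-\nu_jw_j|\le e_j:=\sqrt{2\chi}\,\|e^{(j)}\|,\qquad\text{where}\quad\sum_je_j^2\le\bar\epsilon^2.\tag{12}$$

**Step 2. The violation $\phi$ is at least $\rho$.** Lemma 6 and (4) give $\sqrt{Q_T}\le2\rho$, so $s_T\le\phi+2\rho$. Also $\Lambda\rho\le R/320$, since $\alpha\ge\mu$. If $\phi<\rho$, then
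$$w_0=R-Ta-s_T\ge R-(\Lambda+3)\rho\ge R/2.$$
By (12), $G_0\ge\nu R/4-\bar\epsilon>\nu R/8=2\alpha\rho$, contradicting $G_0\le2\alpha\phi$.

Thus $\phi\ge\rho$. Now $G_0\ge\alpha\rho\ge\bar\epsilon$, so (12) gives $w_0\ge0$. For every $t$, we conclude that
$$s_t\le R,\qquad s_t\le\phi+2\rho+\Lambda\rho\le2\Lambda\phi.\tag{13}$$

**Step 3. The ball multipliers vanish.** If $G_jw_j>0$ for some $j\ge1$, then $\iota_j=0$ and $\psi_t>0$ for some $t\le j$. For that $t$, we have $\omega h_j\le\sqrt{Q_t}<s_t\le R$. Hence $w_j\le W$ and $G_j\le LW/2$. In every case, then, $G_jw_j\le LW^2/2$.

If $\tau_j>0$, the inner product of $e$ with $z^{(j)}$ gives
$$2LWB=\tfrac\nu2B^2\le G_jw_j+\epsilon B\le\tfrac12LW^2+\epsilon B.$$
This is impossible because $W\le B$ and $\epsilon\le LW$. So (12) holds for every $j$.

Put $\zeta=2\chi\nu/L$, so that $\Lambda\zeta\le1/10$. On $\mathcal C$ we have $w_j\le r+h_j\le w_j+2r$. Therefore (6) and (12) imply, for $j\ge1$,
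$$\psi_jr+(S_j-\zeta)h_j\le\zeta r+2e_j/L.\tag{14}$$
Since $2\bar\epsilon/L=r/15$, it follows that
$$E:=\Big(\sum_{j=1}^T(S_j-\zeta)_+^2h_j^2\Big)^{1/2}\le r\big(\zeta\sqrt T+\tfrac1{15}\big).\tag{15}$$

**Step 4. Consecutive active indices.** Let $t_1<\dots<t_n$ be the indices with $\psi_t>0$, and define
$$\ell_i=s_{t_i}/\phi,\qquad A_i=(S_{t_i}-\zeta)_+.$$
By (13), $2\Lambda\ge\ell_1>\dots>\ell_n\ge1$. By Lemma 5, $\sum_i\psi_{t_i}\ell_i=1$. Summation by parts gives
$$1\le\zeta\ell_1+\sum_{i<n}A_i(\ell_i-\ell_{i+1})+A_n\ell_n.\tag{16}$$
We will show that the right side is less than one.

Let $t=t_i$ and $t'=t_{i+1}$. Both indices satisfy $Q=s(s-\phi)$ and $s\ge\phi\ge\rho$. Hence
$$\omega^2(q_t-q_{t'})=(s_t-s_{t'})(s_t+s_{t'}-\phi)\ge(s_t-s_{t'})s_t\ge40(t'-t)\omega^2r^2.$$
On the other hand, the definition of $q_t$ gives
$$q_t-q_{t'}\le(h_t+3r)^2+\sum_{t<j<t'}h_j^2\le18r^2+2\sum_{t\le j<t'}h_j^2.$$
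Since $18r^2\le(q_t-q_{t'})/2$, we obtain
$$\sum_{t\le j<t'}h_j^2\ge\frac{q_t-q_{t'}}4\ge\max\Big\{10(t'-t)r^2,\ \frac{\rho^2}{4\omega^2}\ell_i(\ell_i-\ell_{i+1})\Big\}.\tag{17}$$

On this range of $j$, $S_j=S_{t_i}$. Thus (17) gives $\sum_{i<n}A_i^2\ell_i(\ell_i-\ell_{i+1})\le4\omega^2E^2/\rho^2$. Also $\sum_{i<n}(\ell_i-\ell_{i+1})/\ell_i\le\ln(\ell_1/\ell_n)\le\ln2\Lambda$. By Cauchy–Schwarz,
$$\sum_{i<n}A_i(\ell_i-\ell_{i+1})\le\frac{2\omega E}\rho\sqrt{\ln2\Lambda}.\tag{18}$$

**Step 5. The last active index.** Let $t=t_n$. Since $S_t\ge\psi_t$, inequality (14) gives $(\psi_t-\zeta)(r+h_t)\le r/15$, and so $\psi_t\le\zeta+1/15$.

If $n\ge2$, then (17) supplies $j\in[t_{n-1},t_n)$ with $h_j\ge r$. Applying (14) there gives $A_{n-1}\le\zeta+1/15$. Whether or not $n\ge2$, we have $A_n\le2\zeta+2/15$.

Furthermore, $s_t\le\phi+\sqrt{Q_t}$ and (4) imply
$$\ell_n\le2+\frac\omega\rho\sqrt{q_t}\le3+\frac\omega\rho\Big(\sum_{j\ge t}h_j^2\Big)^{1/2}.$$
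Since $S_j=S_t$ for $j\ge t$, we conclude that
$$A_n\ell_n\le6\zeta+\frac25+\frac{\omega E}\rho.\tag{19}$$

**Step 6. The contradiction.** The choice of $T$ gives $\omega^2r^2T/\rho^2\le\Lambda/40$. By (4), (15) and $\ln2\Lambda\le\Lambda$,
$$\frac{3\omega E}\rho\sqrt{\ln2\Lambda}\le3\zeta\sqrt{\frac{\Lambda\ln2\Lambda}{40}}+\frac1{30}\le\Lambda\zeta+\frac1{30}.$$
Insert (18) and (19) into (16), using $\ln2\Lambda\ge1$ and $6\zeta\le2\Lambda\zeta$. The result is
$$1\le5\Lambda\zeta+\frac25+\frac1{30}\le\frac{14}{15},$$
which is false. □

### F.4 Proof of Lemma 8

Since $\eta\mu\le1$ and $\ln u\le\sqrt u$,
$$\nu\eta K\le3\frac\nu\mu\ln\frac\mu\nu\le3\sqrt{\nu/\mu}\le\frac\vartheta2.\tag{20}$$
This proves $K\le L/(2\nu)$.

Write $f_k=\mathbb EF(x_k)$ and $J_k=\mathbb E\|\nabla F(x_k)\|^2\ge2\mu f_k$. Smoothness gives
$$f_{k+1}\le f_k-\eta(1-\vartheta/2)J_k+\eta\vartheta\varsigma^2/2.\tag{21}$$
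In particular, $f_{k+1}\le(1-\eta\mu)f_k+\eta\varsigma^2/2$. Hence $f_K\le(\nu/\mu)^2\Delta+\varsigma^2/(2\mu)$, which is the first bound. Summing (21) from $K$ to $2K-1$ and using $\eta K\ge2/\mu$ bounds the average of $J_k$ by $\mu f_K+\varsigma^2$. This gives the second bound.

For the third, put $P_k=\sqrt{2\mu f_k+\varsigma^2}$, so that $\varsigma\le P_k\le\sqrt{J_k+\varsigma^2}$. Inequality (21) can be written as
$$\eta(1-\vartheta/2)(J_k+\varsigma^2)\le f_k-f_{k+1}+\eta\varsigma^2.$$
Dividing by $P_k$ gives
$$\eta(1-\vartheta/2)\sqrt{J_k+\varsigma^2}\le\frac{P_k^2-P_{k+1}^2}{2\mu P_k}+\eta\varsigma\le\frac{P_k-P_{k+1}}\mu+\eta\varsigma.$$
The root mean square length of step $k$ is at most $\eta\sqrt{J_k+\varsigma^2}$, and $P_0-P_k\le\mu R_0$. By Minkowski's inequality and (20), for $k\le2K$,
$$\big(\mathbb E\|x_k\|^2\big)^{1/2}\le\frac{R_0+2K\eta\varsigma}{1-\vartheta/2}\le(1+\vartheta)\Big(R_0+\frac{\vartheta\varsigma}\nu\Big).\qquad\square$$
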